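# How Many Gradients Must Be Uploaded When Their Norms Are Free?

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the quality-aware asynchronous SGD protocol of Ahmed, Ghosh, Wang and Shroff, a worker announces the norm of its gradient at no charge, and the server decides whether to pay for the vector. We ask how many vectors the server needs if it makes the best possible use of the norms. Consider finding an $\epsilon$-stationary point of an $L$-smooth function with initial gap $\Delta$, from messages accurate to $\zeta\epsilon$, and put $D=L\Delta/\epsilon^2$. Without free norms, convex problems in high dimension take $\Theta(\sqrt D)$ gradients. We show that polynomially many norms reduce this to $O(\log^3D)$ in every dimension, and that $\Omega(\log D/\log\log(D/\zeta))$ gradients remain necessary. For nonconvex problems, the optimal number for protocols with bounded queries is $\Theta(D/\log(1/\zeta))$. Free norms therefore save an exponential amount under convexity and a logarithmic factor without it. Both lower bounds hold for randomized protocols and are built from different solutions of a common eikonal equation.**

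## I. Introduction

In distributed training, a gradient may have millions of coordinates, while its norm is one number. The QASY algorithm of Ahmed et al. [1] exploits this difference. A worker first sends the norm, and the server requests the vector only if the norm passes a quality test. In the accounting of [1], the first message costs nothing.

QASY uses each norm for a single accept-or-reject decision. However, the server also chooses where gradients are computed, and norms at different points carry information about directions. A server could use them to steer between uploads. This leads to the question: *If gradient norms are free, how few full gradients suffice to optimize?*

Neither extreme is easy to rule out. Free function values would make all uploads unnecessary, by finite differences. On the other hand, the gradient norm of a convex function can be constant on almost all of space. Our contributions are as follows.

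1) For convex objectives, we give a protocol with $O(\log^3D)$ uploads and polynomially many norms (Theorem 1). It needs no strong convexity, Hessian regularity or warm start.
2) We show that a nearly logarithmic number of uploads is necessary for convex objectives, even with exponentially many norms (Theorem 3).
3) For nonconvex objectives, we show that one upload can replace $\Theta(\log(1/\zeta))$ steps of gradient descent, and no more (Theorems 2 and 4).
4) We transfer all four bounds to minibatch gradients whose norms are sent exactly, as in [1] (Corollary 1).

### A. Literature review

Three lines of work are related to our question.

- **Selective communication:** Norms determine which gradients are sent in [1] and in optimal client sampling [8]. Lazy aggregation [9] skips gradients that have changed little. These works analyze particular selection rules. Lower bounds such as [10] charge for every transmitted coordinate. From [1] we use only the message model, and none of its convergence theorems.
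- **Determination by the slope:** The closest work is by Boulmezaoud, Cieutat and Daniilidis [2]. They proved that the gradient norm determines a $C^2$ convex function that is bounded below, up to a constant. Nonsmooth and stable versions appear in [3] and [4]. These results assume that the norm is known on an entire region, and they give no query bounds. Both of our algorithms rest on an identity from [2].
- **Oracle complexity:** In high dimension, nonconvex problems require $\Theta(D)$ gradients [5]. Convex problems require $\Theta(\sqrt D)$ for deterministic methods [6], [7]. Function values [11] and comparisons [12] reveal the gradient direction locally, which norms in general do not.

| Objective | Uploads without free norms | Upper bound with free norms | Lower bound with free norms |
|---|---|---|---|
| Convex | $\Theta(\sqrt D)$ [6], [7] | $O(\log^3D)$ | $\Omega\big(\log D/\log\log(D/\zeta)\big)$ |
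| Nonconvex | $\Theta(D)$ [5] | $O\big(1+D/\log(1/\zeta)\big)$ | $\Omega\big(D/\log(1/\zeta)\big)$, bounded queries |

TABLE I: Number of uploads in high dimension. The last two columns are proved here. The upper bounds require $\zeta$ to be inverse polynomially small in $D$ and the dimension.

## II. Problem Setup

The objective $F:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient and satisfies $F(0)-\inf F\le\Delta$. At any point $x$, the server can request either of two messages.

- **Report:** a number within $\zeta\epsilon$ of $\|\nabla F(x)\|$.
- **Upload:** a vector within $\zeta\epsilon$ of $\nabla F(x)$.

Here $0<\zeta\le1/3$, and the errors are otherwise arbitrary. A *protocol* makes adaptive, possibly randomized, requests. It *succeeds* if it outputs $x$ with $\|\nabla F(x)\|\le\epsilon$. We minimize the number of uploads under a budget on the number of reports. Messages from the server are not counted.

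We assume $D=L\Delta/\epsilon^2\ge16$. Replacing $F(x)$ by $L\epsilon^{-2}F(\epsilon x/L)$, **we take $L=\epsilon=1$ and $\Delta=D$ from now on.** The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## III. Norm-Guided Approach

**Intuition:** Let $f$ be smooth and put $V=\frac12\|\nabla f\|^2$. Norms reveal $V$, so the server can solve $\ddot\gamma=\nabla V(\gamma)$ without uploads. Along a solution, the deviation $e=\dot\gamma+\nabla f(\gamma)$ from gradient flow satisfies
$$\dot e=\nabla^2f(\gamma)\,e\tag{1}$$
by [2, Proposition 2.9(iv)]. One upload makes $e$ of order $\zeta$ initially. The server can then follow the gradient flow for a time of order $\log(1/\zeta)$, after which the error may be large.

For convex $f$, equation (1) also shows that $\|e\|$ is nondecreasing. Suppose the server knows an *anchor* $a$ with $\|\nabla f(a)\|\le\beta$. A long, low-cost solution from $x$ to $a$ has $\|e\|=O(\beta)$ on average, and hence also at $x$. Its initial velocity therefore approximates $-\nabla f(x)$ within $O(\beta)$.

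**Key component:** Gradients with error $O(\beta)$ are too coarse to improve the anchor. They do allow proximal steps of any size to be solved with residual $O(\beta)$. We take $O(\log^2D)$ such steps, with geometrically decreasing sizes and one upload each. The residuals add up only through their squares, and the final point is an anchor with parameter $\beta/2$. The schedule is related to recursive regularization [13], and the analysis uses a duality-gap potential in the spirit of [14].

**Algorithms:** Since $F$ need not be twice differentiable, we smooth it. For $0<\delta\le1$ and $w$ uniform in the unit ball, let
$$f(x)=\mathbb E F(x+\delta w),\qquad V=\tfrac12\|\nabla f\|^2,\qquad M=d/\delta .$$
A *probe* at $x$ is the average of $\frac{d}{2\delta}r_j^2\xi_j$, where the $\xi_j$ are independent uniform unit vectors and $r_j$ is the report at $x+\delta\xi_j$. This is the estimator of [11] applied to $\frac12\|\nabla F\|^2$.

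**Algorithm 1** Anchor halving (convex $F$)

Parameters: $\Lambda=\lceil\ln(32D)\rceil$, $\eta=1/(800\Lambda)$, $n=800\Lambda^2$, $\lambda_k=32\eta^2D(1-\eta)^k$.

1. Set $a=0$ and $\beta=\sqrt{2D}$.
2. Set $x_0=\hat m_0=0$. For $k=0,\dots,n-1$:
   - Put $y_k=x_k-\lambda_k(1-\eta)\hat m_k/\eta$.
   - Using only reports and the anchor $a$, find $x_{k+1}$ with $\|\nabla F(x_{k+1})+(x_{k+1}-y_k)/\lambda_k\|\le6\beta$.
   - Request an upload $\hat g$ at $x_{k+1}$, and set $\hat m_{k+1}=(1-\eta)\hat m_k+\eta\hat g$.
3. Set $a=x_n$ and halve $\beta$. If $\beta\le1$, return $a$. Otherwise go to step 2.

**Algorithm 2** Flow following (general $F$)

Parameters: a horizon $T$ and a step $h$, with $N=T/h$ an integer. Start from $\gamma_0=0$.

1. Request an upload $\hat g$ at $\gamma_0$, and set $v_0=-\hat g$.
2. For $i=0,\dots,N-1$:
   - If the report at $\gamma_i$ is at most $3/4$, return $\gamma_i$.
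   - Set $\gamma_{i+1}=\gamma_i+hv_i$ and $v_{i+1}=v_i+h\cdot\mathrm{probe}(\gamma_{i+1})$.
3. Set $\gamma_0=\gamma_N$ and go to step 1.

## IV. Convergence Analysis

We first state three tools. The first says that a probe estimates $\nabla V$.

**Lemma 1.** *The function $f$ is $1$-smooth, has an $M$-Lipschitz Hessian, and is convex if $F$ is. Moreover, $|f-F|\le\delta^2/2$ and $\|\nabla f-\nabla F\|\le\delta$. Suppose $\Gamma\ge\max\{1,\|\nabla f(x)\|\}$ and $\zeta\le\delta^2/(4d\Gamma)$. Then a probe with $Cd^2\Gamma^4\delta^{-4}\log(2/\alpha)$ reports is within $3\delta$ of $\nabla V(x)$ with probability at least $1-\alpha$.*

The next two lemmas are discrete, quantitative forms of (1) and of the argument in [2, Proposition 3.5].

**Lemma 2.** *For any points $\gamma_i$ and any $h>0$, put*
$$v_i=\frac{\gamma_{i+1}-\gamma_i}{h},\qquad e_i=v_i+\nabla f(\gamma_i),\qquad b_i=\frac{v_i-v_{i-1}}h-\nabla V(\gamma_i).$$
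*Then*
$$\big\|e_i-(I+h\nabla^2f(\gamma_i))e_{i-1}\big\|\le h\|b_i\|+h^2\|v_{i-1}\|+\tfrac M2h^2\|v_{i-1}\|^2.\tag{2}$$

**Lemma 3.** *Let $F$ be convex, let $\beta\ge1$, and let $a$ be a known point with $\|\nabla F(a)\|\le\beta$. Given $x$, put $\rho=2+\|x-a\|/\beta$. If $\zeta\le(d\rho)^{-C}$, then $(d\rho)^C\log(2/\alpha)$ reports yield a vector within $2\beta$ of $\nabla F(x)$ with probability at least $1-\alpha$.*

Appendix VII-A proves the three lemmas. We now bound the number of uploads.

**Theorem 1.** *Let $F$ be convex and $\zeta\le(dD)^{-C}$. With probability at least $1-\alpha$, Algorithm 1 succeeds using at most*
$$800\lceil\ln(32D)\rceil^3$$
*uploads and $(dD)^C\log(2/\alpha)$ reports.*

See Appendix VII-B for the proof.

**Theorem 2.** *Let $\zeta\le(CdD)^{-2}$, with $F$ not necessarily convex. With suitable parameters and probability at least $1-\alpha$, Algorithm 2 succeeds using*
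$$O\big(1+D/\log(1/\zeta)\big)$$
*uploads and $\zeta^{-C}\log(2/\alpha)$ reports, all at points of norm at most $9D$.*

See Appendix VII-C for the proof.

**Remark 1.** *Both algorithms use far more than $d$ reports, so they do not reduce the total number of transmitted bits. The theorems measure how much of the information in full gradients can be replaced by norms.*

## V. Lower Bounds

Our hard instances hide $K$ random directions. Up to the permitted error, an upload reveals one new direction and a report reveals none.

**Theorem 3.** *Suppose $K=\lfloor c\log D/\log\log(D/\zeta)\rfloor\ge1$. For every protocol with fewer than $K$ uploads and at most $Q$ reports, there are a convex $F$ and valid answers for which its success probability is at most*
$$(Q+K)\exp\big(-\tfrac38\lfloor d/K\rfloor\big).$$

**Theorem 4.** *Suppose $K=\lfloor cD/\log(1/\zeta)\rfloor\ge1$ and $d\ge2K$. Consider a protocol with fewer than $K$ uploads and at most $Q$ reports, whose queries and output have norm at most $R$. There are an $F$ and valid answers for which its success probability is at most*
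$$2K(Q+K)\exp\big(-d/(64R^2)\big).$$

The proofs are in Appendices VII-D to VII-F. Take $R=9D$ and $d\ge CD^2\log(QD)$. Theorem 4 then matches Theorem 2 up to a constant factor.

The bounds also hold when the errors come from sampling, as in [1].

**Corollary 1.** *Suppose each query produces a fresh minibatch gradient $g$ with $\mathbb E\|g-\nabla F(x)\|^2\le\sigma^2/B$. The worker reports $\|g\|$ exactly and uploads $g$ on request. Let $Q$ bound the total number of queries.*

*(a) If $B\ge\sigma^2Q/(\alpha\zeta^2)$, Theorems 1 and 2 hold with failure probability $2\alpha$.*

*(b) For isotropic Gaussian noise of total variance $\sigma^2/B$, Theorems 3 and 4 hold for every $\zeta$, with $2Q\zeta\sqrt{dB}/\sigma$ added to the bound on the success probability.*

See Appendix VII-G for the proof.

## VI. Conclusion and Future Work

With free gradient norms, the number of full gradients needed for smooth convex optimization is polylogarithmic in $1/\epsilon$, and it cannot be made constant. For nonconvex optimization with bounded queries, the saving is proportional to the number of bits of precision.

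Two gaps remain. In the convex case, the exponent of the logarithm is only located between one and three. In the nonconvex case, the lower bound assumes bounded queries. It would also be useful to know how few reports suffice in Theorem 1, since we have not optimized that polynomial.

## VII. Appendix

In the upper bounds, we argue on the event that every probe is accurate. There are polynomially many probes, so a union bound gives the stated probabilities.

### A. Proofs of Lemmas 1–3

*Proof of Lemma 1.* Smoothness, convexity and the two approximation bounds follow by averaging. We have $\nabla^2f(x)=\mathbb E\nabla^2F(x+\delta w)$, where $\|\nabla^2F\|\le1$ almost everywhere. The uniform densities on two balls of radius $\delta$, with centers $t$ apart, differ by at most $dt/\delta$ in $L^1$. This gives the Hessian bound.

With exact reports, the divergence theorem shows that the probe has mean
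$$\mathbb E[\nabla^2F(x+\delta w)\nabla F(x+\delta w)].$$
This differs from $\nabla V(x)=\nabla^2f(x)\nabla f(x)$ by at most the standard deviation of $\nabla F(x+\delta w)$, which is at most $\delta$.

All queried gradients have norm at most $3\Gamma$. Report errors therefore change the probe by at most $7d\Gamma\zeta/(2\delta)\le\delta$. Each exact summand has norm at most $5d\Gamma^2/\delta$. By the bounded differences inequality, the sampling error is at most $\delta$ with the stated probability. □

*Proof of Lemma 2.* Put $H=\nabla^2f(\gamma_i)$ and $q=\nabla f(\gamma_i)-\nabla f(\gamma_{i-1})$. Since $\nabla V(\gamma_i)=H\nabla f(\gamma_i)$,
$$e_i-(I+hH)e_{i-1}=hb_i+hHq+(q-hHv_{i-1}).$$
Now use $\|q\|\le h\|v_{i-1}\|$ and $\|q-hHv_{i-1}\|\le\frac M2h^2\|v_{i-1}\|^2$. □

*Proof of Lemma 3.* Replacing $F$ by $\beta^{-2}F(\beta\,\cdot)$, we may assume $\beta=1$. Set
$$T=\lceil4\rho^2\rceil,\qquad\delta=\frac1{24T},\qquad h=\frac1{\lceil6M/\delta\rceil},\qquad N=T/h.$$
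For paths with $\gamma_0=x$ and $\gamma_N=a$, define the action
$$\mathcal A=h\sum_{i<N}\big(\tfrac12\|v_i\|^2+V(\gamma_i)\big).$$
Start with the path that moves straight to $a$ in unit time and then rests there. Its action is at most $\rho^2+\frac T2(1+\delta)^2\le T$.

Every path with $\mathcal A\le T$ satisfies $h\sum\|v_i\|^2\le2T$ and $h\sum\|v_i\|\le2T$. Hence $\|\nabla f\|\le3T$ within unit distance of its nodes. The gradient of $\mathcal A$ in an interior node $\gamma_i$ is $-hb_i$. Within unit distance of $\gamma_i$, this gradient has Lipschitz constant at most $2/h+h(1+3MT)\le3/h$.

Probe all interior nodes to obtain estimates $\hat b_i$ with $\|\hat b_i-b_i\|\le3\delta$. If some $\|\hat b_i\|>6\delta$, move that node by $h^2\delta\,\hat b_i/\|\hat b_i\|$ and repeat. Each move lowers $\mathcal A$ by at least $3h^3\delta^2-\frac32h^3\delta^2$. After at most $T/(h^3\delta^2)$ moves, we therefore have $\|b_i\|\le9\delta$ for all $i$.

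Convexity gives $\|(I+h\nabla^2f)e\|\ge\|e\|$. Summing (2), we obtain for every $i<N$
$$\|e_0\|\le\|e_i\|+9\delta T+2hT+MhT\le\|e_i\|+10\delta T.$$
Convexity also gives
$$h\sum_{i<N}\|e_i\|^2=2\mathcal A+2\sum_{i<N}\langle\nabla f(\gamma_i),\gamma_{i+1}-\gamma_i\rangle\le2\mathcal A+2(f(a)-f(x)).$$
Since $f(a)-f(x)\le2\rho$, the right side is at most $T(1+\delta)^2+T$. Thus some $\|e_i\|$ is at most $3/2$. The output $-v_0$ has error at most $\frac32+10\delta T+\delta\le2$. □

### B. Proof of Theorem 1

*Proof.* Smoothness gives $\|\nabla F(0)\|\le\sqrt{2D}$, so the first anchor is valid. There are at most $\Lambda$ phases, each with $n$ uploads. We show that a phase with a valid anchor and $\beta>1$ ends with $\|\nabla F(x_n)\|\le\beta/2$, and that it can be implemented with reports.

*Progress.* Define $m_0=0$ and $m_{k+1}=(1-\eta)m_k+\eta\nabla F(x_{k+1})$. Then $\|m_k-\hat m_k\|\le\zeta\le\eta$. The residual condition in Algorithm 1 gives
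$$x_{k+1}-x_k=\lambda_k(\xi_k-m_{k+1}/\eta),\qquad\|\xi_k\|\le7\beta.\tag{3}$$

Let $F^*$ be the convex conjugate, and put $J(x,m)=F(x)+F^*(m)-\langle m,x\rangle$. This function is convex in $m$ and vanishes at $m=\nabla F(x)$. By smoothness, $J(x,m)\ge\frac12\|\nabla F(x)-m\|^2$. With $w_k=\nabla F(x_{k+1})-m_k$, convexity in each argument gives
$$J(x_{k+1},m_{k+1})\le(1-\eta)J(x_{k+1},m_k)\le(1-\eta)\big[J(x_k,m_k)+\langle w_k,x_{k+1}-x_k\rangle\big].$$
We also have
$$\|m_{k+1}\|^2-\|m_k\|^2=2\eta\langle w_k,m_{k+1}\rangle-\eta^2\|w_k\|^2.$$
Define the potential
$$\Phi_k=\|m_k\|^2+\frac{2\eta^2}{\lambda_k}J(x_k,m_k).$$
Using (3) and $\lambda_{k+1}=(1-\eta)\lambda_k$, the terms in $\langle w_k,m_{k+1}\rangle$ cancel. Hence
$$\Phi_{k+1}-\Phi_k\le2\eta^2\langle w_k,\xi_k\rangle-\eta^2\|w_k\|^2\le\eta^2\|\xi_k\|^2\le49\eta^2\beta^2.$$

Since $J(0,0)\le D$, we have $\Phi_0\le1/16$. Also $49n\eta^2=49/800<1/16$. Thus $\Phi_k\le\beta^2/8$ for all $k\le n$. Finally, $\lambda_n\le32\eta^2De^{-\Lambda}\le\eta^2$, so
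$$\beta^2/8\ge\|m_n\|^2+\|\nabla F(x_n)-m_n\|^2\ge\tfrac12\|\nabla F(x_n)\|^2 .$$

*Implementation.* Let $\Psi(x)=F(x)+\|x-y_k\|^2/(2\lambda_k)$ and $L_k=1+1/\lambda_k$. Starting from $x=0$, use Lemma 3 to obtain $q$ within $2\beta$ of $\nabla\Psi(x)$. If $\|q\|\le4\beta$, stop, since then $\|\nabla\Psi(x)\|\le6\beta$. Otherwise move by $-2\beta q/(L_k\|q\|)$, which lowers $\Psi$ by at least $2\beta^2/L_k$.

There are at most $L_k(D+\|y_k\|^2/(2\lambda_k))$ such moves, and every iterate satisfies $\|x-y_k\|^2\le\|y_k\|^2+2\lambda_kD$. The bound $\|m_k\|^2\le\Phi_k$ and (3) give $\|y_k\|\le D^C$ inductively. Also $D^{-C}\le\lambda_k\le D^C$. Hence Lemma 3 is called at most $D^C$ times, always with $\rho\le D^C$. □

### C. Proof of Theorem 2

*Proof.* Take
$$T=\lfloor\tfrac14\ln(1/\zeta)\rfloor,\quad\delta=\frac{e^{-T}}{24},\quad\Gamma=\sqrt{2D+2}+1,\quad h=\frac1{\lceil2M\Gamma^2/\delta\rceil}.$$
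The hypothesis on $\zeta$ gives $T\ge1$ and $\zeta\le\delta^2/(4d\Gamma)$. Note that $f(0)-\inf f\le D+1$.

We show inductively that $f$ decreases and that, after each upload,
$$\|e_i\|+4\delta\le6\delta(1+h)^i\le\tfrac14.\tag{4}$$
Initially $\|e_0\|\le\zeta+\delta\le2\delta$. If the algorithm does not stop at $\gamma_i$, then $\|\nabla f(\gamma_i)\|\ge1/2$. Smoothness and (4) give
$$f(\gamma_{i+1})-f(\gamma_i)\le\tfrac h2\big(\|e_i\|^2-\|\nabla f(\gamma_i)\|^2\big)\le-\tfrac{3h}8\|\nabla f(\gamma_i)\|^2\le-\tfrac{3h}{32}.\tag{5}$$
Since $f$ has not increased, $\|\nabla f\|\le\Gamma-1$ at all nodes so far, and $\|v_i\|\le\Gamma$. Lemma 1 gives $\|b_{i+1}\|\le3\delta$. Lemma 2 then gives $\|e_{i+1}\|\le(1+h)\|e_i\|+4h\delta$, which proves (4) for $i+1$.

By (5), each completed pass lowers $f$ by at least $3T/32$. There are thus at most $1+11(D+1)/T$ uploads. The returned point has gradient norm at most $3/4+\zeta\le1$, and the report count follows from Lemma 1.

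Finally, $h\|v_i\|\le3h\|\nabla f(\gamma_i)\|^2$. By (5), the whole path has length at most $8(D+1)$, so all queries have norm at most $9D$. □

### D. A chain lemma

We use the standard simulation argument for random chains [5], [15]. We also use the cap bound [16, Lemma 2.2]: if $u$ is uniform on the unit sphere of $\mathbb R^n$ and $\|v\|=1$, then $\Pr(\langle u,v\rangle\ge\theta)\le e^{-n\theta^2/2}$ for $\theta\ge0$.

**Lemma 4.** *Let an instance and its answers depend on random $u_1,\dots,u_K$. For each $0\le j<K$, suppose certain points are designated $j$-safe, with the following properties.*

*(i) At a $j$-safe point $x$, we have $\|\nabla F(x)\|>1$. The report equals a fixed function of $(x,u_1,\dots,u_j)$, and the upload equals a fixed function of $(x,u_1,\dots,u_{j+1})$.*

*(ii) Given $u_1,\dots,u_j$, each admissible point fails to be $j$-safe with probability at most $\pi$.*

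*Then a protocol with fewer than $K$ uploads and at most $Q$ reports succeeds with probability at most $(Q+K)\pi$.*

*Proof.* Simulate the protocol, answering with the functions in (i) for index $j$ whenever $j$ uploads have been made. A point chosen at that stage depends only on $u_1,\dots,u_j$ and the protocol's randomness. It is therefore $j$-safe except with probability $\pi$. There are at most $Q+K$ points, including the output. If all are safe, the simulation coincides with the true run, and the protocol fails. □

Averaging over the $u_j$ then gives a fixed instance with the same bound.

### E. Proof of Theorem 3

*Proof.* Put
$$n=\lfloor d/K\rfloor,\qquad\Omega=3K+3+\log_2(1/\zeta),\qquad t=\frac1{8\Omega},\qquad\iota=4\cdot2^{-\Omega}.$$
We may assume $n\ge1$, and we ignore any unused coordinates.

*Step 1: a convex function whose gradient norm hides its minimizer.* For $x=(s,w)\in\mathbb R\times\mathbb R^n$, write $Ax=(s,\Omega w)$. Fix a smooth, convex, nondecreasing function $\upsilon$ that equals $1/2$ on $[0,1/2]$ and $r^2/2$ for $r\ge2$. Then $P(x)=\upsilon(\|Ax\|)$ is convex and has Hessian at most $C\Omega^2I$.

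For a unit vector $u\in\mathbb R^n$, put $a=(0,2tu)$ and
$$G(x)=\inf_\gamma\int\big(\tfrac12\|\dot\gamma\|^2+P(\gamma)\big),$$
where $\gamma$ ranges over paths of any duration from $x$ to $a$. This is the distance to $a$ in the Riemannian metric $2P\,\|dx\|^2$. We have $G(x)\ge\|x-a\|$, with equality when $\|x-a\|\le2t$, because $P=1/2$ on that ball.

If $\|x-a\|\ge t$, we may restrict the infimum to paths of duration at least $t$. Indeed, once a path comes within distance $t$ of $a$, it is optimal to finish along a straight segment at unit speed.

We claim that $G$ is convex. (See [2, Corollary 3.17] for a related fact about $C^2$ functions.) Define
$$\mathcal Tg(x)=\inf_{\gamma(0)=x}\Big[\int_0^t\big(\tfrac12\|\dot\gamma\|^2+P(\gamma)\big)+g(\gamma(t))\Big].$$
The operator $\mathcal T$ is monotone. It preserves convexity, because it partially minimizes a jointly convex functional. Also $\mathcal TG=G$ wherever $\|x-a\|\ge t$.

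Let $g_0(x)=\|x-a\|$. Let $g_{j+1}$ equal $g_0$ where $\|x-a\|\le t$, and $\mathcal Tg_j$ elsewhere. A path of duration $t$ costs at least its length and at least $t/2$. Induction therefore gives
$$g_0\le g_j\le G,\qquad g_j\ge\min\{G,\,jt/2\}.$$
In particular, $g_{j+1}$ equals $g_0$ on $\{\|x-a\|<2t\}$ and equals $\mathcal Tg_j$ on $\{\|x-a\|>t\}$. These open sets cover the space, so each $g_{j+1}$ is locally convex and hence convex. Since $g_j\to G$ pointwise, the claim follows.

For $\|x-a\|\ge t$, perturb a nearly optimal path by $\pm(1-\vartheta/t)_+v$ at time $\vartheta$. This gives
$$G(x+v)+G(x-v)-2G(x)\le(1/t+Ct\Omega^2)\|v\|^2\le C\Omega\|v\|^2.\tag{6}$$
Together with convexity, (6) shows that $\nabla G$ exists and is locally Lipschitz away from $a$. As a distance function, $G$ satisfies the eikonal equation
$$\|\nabla G\|^2=2P$$
there. The right side does not depend on $u$.

*Step 2: the gradient forgets $u$.* The gradient flow of $G$ from $x\ne a$ reaches $a$ in finite time, at cost $\int2P=G(x)$. It is thus an optimal path and satisfies $\ddot\gamma=\nabla P(\gamma)$.

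Let $\tau$ be the first time at which $\|A\gamma\|\le2$, and put $p=\nabla G(\gamma)=-\dot\gamma$. Before time $\tau$,
$$\frac{d}{d\vartheta}(p\mp A\gamma)=\pm A(p\mp A\gamma).$$
At time $\tau$, both vectors have norm at most $4$. At the starting point, it follows that
$$\|\nabla_wG-\Omega w\|\le4e^{-\Omega\tau},\qquad|G_s-s|\le4,\qquad|G_s|\le4e^\tau.$$
For each $w$, there is therefore $s^*\in[4,12]$ with $G_s(s^*,w)=8$. At that point $e^\tau\ge2$, so $\|\nabla_wG-\Omega w\|\le\iota$.

Define
$$H_u(s,w)=\min_{s'}\big[G(s',w)+8|s-s'|\big].$$
This function is convex and even in $s$. It is at least $\|x-a\|$, with equality when $\|x-a\|\le2t$. At each point, a translate of $G$ touches $H_u$ from above. Hence (6) holds for $H_u$, and
$$\nabla H_u(s,w)=\nabla G(\min\{s,s^*\},w)\qquad(s\ge0,\ (s,w)\ne a).$$
Consequently,
$$\partial_sH_u=8\quad\text{and}\quad\|\nabla_wH_u-\Omega w\|\le\iota\qquad\text{for }s\ge12.\tag{7}$$
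The function $P$ is nondecreasing in $s\ge0$, and $\|\nabla G(s^*,w)\|$ is within $\iota$ of $\|(8,\Omega w)\|=\sqrt{2P(8,w)}$. Thus, for $s\ge0$ and $(s,w)\ne a$,
$$\Big|\,\|\nabla H_u(s,w)\|-\sqrt{2P(\min\{s,8\},w)}\,\Big|\le\iota.\tag{8}$$

*Step 3: nesting.* Take independent uniform unit vectors $u_1,\dots,u_K\in\mathbb R^n$, and put $\lambda_k=(96\Omega)^{K-k}$. For $x=(x_1,\dots,x_K)$, define
$$f_0=0,\qquad f_k(x)=\lambda_kH_{u_k}\big(f_{k-1}(x)/\lambda_k,\ x_k/\lambda_k\big).$$
Each $f_k$ is convex, since $H_{u_k}$ is convex and nondecreasing in $s\ge0$. Also $f_k\ge f_{k-1}$. With $a_k=2t\lambda_ku_k$, induction gives $f_k(x)\ge\|x_{\le k}-a_{\le k}\|$, with equality when the right side is at most $2t\lambda_k$.

Let $\omega(r)=r$ for $r\ge t$, and $\omega(r)=(r^2+t^2)/(2t)$ for $0\le r\le t$. Our function is $F_0=\omega(f_K)$. It is convex and differentiable. At zeros of $f_{k-1}$, differentiability follows from $\partial_sH_u(0,w)=0$ away from the tip $a$.

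Say that $x$ *solves level $k$* if $f_k(x)<t\lambda_k$. These sets are nested convex cylinders. Suppose $k$ is the first unsolved level. Since $t\lambda_{j-1}=12\lambda_j$, equation (7) applies at every level $j>k$. Hence
$$F_0=8^{K-k}f_k+\sum_{j>k}8^{K-j}\lambda_jq_j(x_j/\lambda_j),\tag{9}$$
where each $q_j$ is $C\Omega$-smooth and $\|\nabla q_j(w)-\Omega w\|\le\iota$.

By (6), the function $\omega(H_u)$ is $C\Omega$-smooth everywhere. Both $\omega(H_u)$ and $\frac{C\Omega}2\|\cdot\|^2-\omega(H_u)$ are convex and even in $s$. They remain convex after substituting $s=\|y\|$, so that substitution preserves smoothness. On the region considered, $f_{k-1}=\|x_{<k}-a_{<k}\|$, so (9) agrees there with a $C8^K\Omega$-smooth function. Where level $K$ is solved, $F_0$ is quadratic with Hessian $I/t$.

The regions cut any segment into finitely many intervals, and $\nabla F_0$ is continuous. Thus $F_0$ is $L_0$-smooth with $L_0=C8^K\Omega$.

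*Step 4: the answers.* If all levels are solved, answer exactly. Otherwise, let $k$ be the first unsolved level.

- For an upload, differentiate (9) and replace each $\nabla q_j(w)$ by $\Omega w$. The result involves only $u_1,\dots,u_k$.
- For a report, take the norm of that vector, with $\|\nabla f_k\|$ replaced by the square root in (8), evaluated at $(f_{k-1},x_k)/\lambda_k$. The result involves only $u_1,\dots,u_{k-1}$.

Here $\|\nabla f_k\|=\|\nabla H_{u_k}\|$, because either $\|\nabla f_{k-1}\|=1$, or $f_{k-1}=0$ and $\partial_sH_{u_k}=0$. Both answers therefore have error at most $8^K\iota$. Moreover, $\|\nabla F_0\|\ge1$ at such points, since $f_K$ is convex, vanishes at $a_{\le K}$, and dominates the distance to that point.

Call $x$ $j$-safe if it does not solve level $j+1$. For such a point, the index $k\le j+1$ is determined by $x,u_1,\dots,u_j$. An unsafe point has $\|x_{j+1}-a_{j+1}\|<\|a_{j+1}\|/2$, so the angle between $x_{j+1}$ and $u_{j+1}$ is less than $30^\circ$. By the cap bound, this has probability at most $e^{-3n/8}$.

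Finally, take $F(x)=4L_0F_0(x/(2L_0))$. It is $1$-smooth, and its gradient norm at safe points is at least $2$. The answers have error at most $2\cdot8^K\iota=\zeta$. The initial gap is at most $2L_0^2\|a_{\le K}\|^2\le\Omega^{CK}$. Since $\Omega\le C\log(D/\zeta)$, this is at most $D$ when $c$ is small. Lemma 4 completes the proof. □

### F. Proof of Theorem 4

*Proof.* Without convexity, we can chain the levels at a common scale.

*Step 1: an explicit eikonal solution.* For $\tau>0$ and $|z|<1$, let
$$S(\tau;s,z)=\frac{s^2}{2\tau}+\frac\tau2+\frac{(1+z^2)\cosh\tau-2z}{2\sinh\tau}.$$
The last term is the classical action for $\ddot z=z$. Put $E=(1+z^2-2z\cosh\tau)/\sinh^2\tau$. The equation $\partial_\tau S=0$ reads
$$s^2=\tau^2(1-E)=\tau^2-(1-z)^2\frac{\tau^2}{\sinh^2\tau}+\frac{2z\tau^2}{1+\cosh\tau}.\tag{10}$$
The function $\tau/\sinh\tau$ is decreasing, and
$$\Big|\frac{d}{d\tau}\frac{\tau^2}{1+\cosh\tau}\Big|=\frac{\tau\,|2-\tau\tanh(\tau/2)|}{1+\cosh\tau}\le\tau.$$
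So the right side of (10) has positive derivative in $\tau$, and it runs from $-(1-z)^2$ to $\infty$. There is therefore a unique solution $\tau(s,z)$, which is smooth and even in $s$.

In this proof, let $G(s,z)=S(\tau(s,z);s,z)$. Differentiation and (10) give
$$G_s=\frac s\tau,\qquad G_z=\frac{z\cosh\tau-1}{\sinh\tau},\qquad G_s^2+G_z^2=1+z^2.\tag{11}$$
Since $G_z(0,0)<0$, continuity gives $G_z(0,z)=-\sqrt{1+z^2}$.

Now let $s\to\infty$ with $|z|\le1/2$. The function $E$ and its derivatives are $O(e^{-\tau})$. By (10), $\tau-s=O(\tau e^{-\tau})$, and $\tau$ has bounded first derivatives. Using (11), together with $G_s=\sqrt{1-E}$ and $\frac{s^2}{2\tau}+\frac\tau2=s+\frac{(s-\tau)^2}{2\tau}$, we find that
$$G(s,z)-|s|-\tfrac12(1+z^2)=O(e^{-|s|})\qquad(|s|\ge1).\tag{12}$$
The same bound holds for the first and second derivatives of the left side.

*Step 2: cutoffs.* Fix smooth functions as follows.

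- $\chi$ is even and nonincreasing in $|z|$. It equals $1$ for $|z|\le1/4$ and $0$ for $|z|\ge1/2$.
- $\psi$ is even, equals $|s|$ for $|s|\ge1$, and satisfies $s\psi'(s)>0$ for $s\ne0$.
- $\kappa$ equals $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$.

Let
$$W(s,z)=\chi(z)\big[G(s,z)-\psi(s)-\tfrac12(1+z^2)\big],$$
extended by zero. By (12), $W$ and its first two derivatives are $O(e^{-|s|})$.

Put $\ell=\ln(1/\zeta)+C$ with $C$ large, and $C_0=1+4\max_{|z|\le1/2}|G(0,z)-\psi(0)|$. For $z\le1/2$, define
$$p(z)=\tfrac12\chi(z)(1+z^2)-(1-\chi(z))C_0z.$$
Extend $p$ smoothly so that $p'\le-1$ on $[1/2,1]$ and $p'(z)=\psi'(z-\ell)$ for $z\ge1$.

On $z\le1/2$, consider
$$\Pi(s,z)=\psi(s)+W(s,z)+p(z)=\chi G+(1-\chi)(\psi(s)-C_0z).$$
This function has no critical point. Indeed, $\Pi_s$ has the sign of $s$, and
$$\Pi_z(0,z)=\chi G_z-(1-\chi)C_0+\chi'(z)\,[G(0,z)-\psi(0)+C_0z]\le-1.$$
The last term is nonpositive because, where $\chi'\ne0$, the bracket has the sign of $z$ and $\chi'$ has the opposite sign.

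*Step 3: the chain.* Let $U=(u_1,\dots,u_K)$ be a uniformly random orthonormal frame in $\mathbb R^d$. With $z=U^\top x$ and $z_0=\ell$, define
$$\varphi(z)=\sum_{k=1}^K\big[p(z_k)+\kappa(z_{k-1})W(z_{k-1}-\ell,z_k)\big],\qquad F_0(x)=\varphi(z)+\tfrac12\|x-Uz\|^2.$$
We use the convention $\partial_0\varphi=0$. The Hessian of $\varphi$ is tridiagonal with bounded entries, so $F_0$ is $C_1$-smooth for an absolute constant $C_1\ge1$. Since $\inf p\ge-C\ell$ and $W$ is bounded, $F_0(0)-\inf F_0\le C\ell K$.

We claim that $\|\nabla F_0\|\ge c_1$ whenever $z_K\le1/2$, for an absolute constant $c_1\in(0,1]$. Let $k\ge1$ be the first index with $z_k\le1/2$, and put $s=z_{k-1}-\ell$. Locally, only the $k$th coupling term depends on $z_{k-1}$ or $z_k$. Fix an absolute constant $s_0\ge1$ such that this term has gradient norm at most $1/2$ whenever $|s|\ge s_0$. We may assume $\ell\ge s_0+3$.

- If $|s|\ge s_0$, then $k\ge2$ and $|p'(z_{k-1})|\ge1$. Hence $|\partial_{k-1}\varphi|\ge1/2$.
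- If $|s|<s_0$, then $(\partial_{k-1}\varphi,\partial_k\varphi)=\nabla\Pi(s,z_k)$. For $|z_k|\le1/2$, this is bounded away from zero by compactness. For $z_k<-1/2$, we have $\Pi_z=-C_0$.

This proves the claim.

*Step 4: the answers.* Uploads are exact, and so are reports at points with $|z_K|>1/4$. At any other point, let $k\ge1$ be the least index such that $|z_i|\le1/4$ for all $i\ge k$. Then $\partial_i\varphi=z_i$ for $i>k$, so
$$\nabla F_0(x)=x+\sum_{i=1}^k(\partial_i\varphi-z_i)u_i.$$
This expression involves only $u_1,\dots,u_k$. Furthermore, $\|\nabla F_0\|^2=X+Y$, where
$$X=\|x\|^2-\sum_{i=1}^{k-1}z_i^2+\sum_{i=1}^{k-2}(\partial_i\varphi)^2,\qquad Y=(\partial_{k-1}\varphi)^2+(\partial_k\varphi)^2-z_k^2.$$
The quantity $X\ge0$ involves only $u_1,\dots,u_{k-1}$. For $Y$ there are three cases.

- If $z_{k-1}\le2$, the $k$th coupling is inactive. Then $Y=(\partial_{k-1}\varphi)^2$ involves only $u_1,\dots,u_{k-1}$.
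- If $z_{k-1}\ge3$, then $Y=1$ by (11).
- If $2<z_{k-1}<3$, then $Y=1+O(e^{-\ell})$ by (12).

Report the exact norm in the first two cases, and $\sqrt{X+1}$ in the third. The error is $O(e^{-\ell})$, and the report never involves $u_k,\dots,u_K$.

Call $x$ $j$-safe if $|z_i|\le1/4$ for all $i>j$. Given $u_1,\dots,u_j$, each later $u_i$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. By the cap bound, a point of norm at most $R$ is unsafe with probability at most $2Ke^{-d/(64R^2)}$.

Finally, take $F(x)=\lambda^2F_0(x/\lambda)/C_1$ with $\lambda=2C_1/c_1\ge1$. It is $1$-smooth, and its gradient norm at safe points is at least $2$. The report error is at most $\zeta$ by the choice of $\ell$. The initial gap is at most $C\ell K\le D$ when $c$ is small. Lemma 4 completes the proof. □

### G. Proof of Corollary 1

*Proof.* For (a), Chebyshev's inequality and a union bound show that all answers have error at most $\zeta$, except with probability $\alpha$.

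For (b), put $\varsigma=\sigma/\sqrt{dB}$. We simulate the Gaussian worker using the messages of Section II. Given a report $r$, announce the norm of a sample from $\mathcal N(rv,\varsigma^2I)$, where $v$ is a fixed unit vector. If the gradient is then requested, obtain an upload $\hat g$ and sample from $\mathcal N(\hat g,\varsigma^2I)$ conditioned on the announced norm.

The law of the norm of an isotropic Gaussian depends on its mean only through the norm of that mean. Shifting the mean by a distance $\theta$ changes the Gaussian law by at most $\theta/(2\varsigma)$ in total variation. Since $|r-\|\hat g\||\le2\zeta$ and $\|\hat g-\nabla F(x)\|\le\zeta$, each query is simulated within total variation $2\zeta/\varsigma$. Summing over the $Q$ queries proves the claim. □
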